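\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yo}{\mathring{\mathcal{Y}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{\overline r}
\newcommand{\Ib}{\overline I}
\newcommand{\tb}{\overline\tau}

\begin{document}

\title[Wrong limits of an averaged stochastic algorithm]{Hausdorff dimension of the wrong limits of the averaged stochastic approximation estimator of a regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With a bandwidth $h_n=cn^{-a}$, the averaged R\'ev\'esz estimator of a regression function gains a factor $1/(1-a)$ in precision over the Nadaraya-Watson estimator. We ask what happens at the pole $a=1$. The estimator is then still consistent at each fixed point, but at exceptional points it converges to wrong values. We compute the Hausdorff dimension of the set on which it converges to $\varphi$, almost surely for all continuous functions $\varphi$ at once. The codimension is given by the convex envelope of the Nadaraya-Watson large deviations rate function. For Gaussian noise this envelope is zero, and every continuous function is the limit of the estimator on a set of dimension one. We then prove an analogue of Bahadur's bound: every consistent estimator that uses the same windows has wrong limits on a set whose dimension is at least an explicit quantity, and this bound is attained. Finally, for bounded responses, the averaged estimator is consistent at all points simultaneously if and only if $(h_1+\dots+h_n)/\log n\to\infty$.
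\end{abstract}

\maketitle

\section{Introduction}

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)$ of real random variables, where $X$ has a density $f$, and write $r(x)=\E(Y|X=x)$. P.~R\'ev\'esz \cite{Rev77} proposed to estimate $r$ online by the Robbins-Monro scheme
\begin{equation}\label{algo}
r_n(x)=r_{n-1}(x)+\frac{\gamma_n}{h_n}K\Big(\frac{x-X_n}{h_n}\Big)\big(Y_n-r_{n-1}(x)\big),
\end{equation}
with a kernel $K$, a bandwidth $(h_n)$ and a stepsize $(\gamma_n)$. A.~Mokkadem et al.\ \cite{Mok09} introduced weighted averages of the $r_k(x)$ (see \cite{Mok16} for several variables), and found that the asymptotic variance is least when the weights are the bandwidths. We keep this choice, so that our averaged algorithm is
\begin{equation}\label{aver}
\rb_n(x)=\frac1{H_n}\sum_{k=1}^nh_kr_k(x),\qquad H_n=\sum_{k=1}^nh_k .
\end{equation}

Large deviations of kernel regression estimators were studied by D.~Louani \cite{Lou99} and by A.~Mokkadem et al.\ \cite{Mok08}, and Y.~Slaoui \cite{Sla13} took up the subject for $\rb_n$. His comparison of $\rb_n$ with the Nadaraya-Watson estimator, for $h_n=cn^{-a}$, rests on a factor $1/(1-a)$ in the moderate deviations rate function. The same gain appears in the central limit theorem of \cite{Mok09}. In both papers $a<1/2$. The factor has a pole at $a=1$, and we ask what the algorithm does there.

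The factor is the limit of $H_n/(nh_n)$. When $h_n=c/n$, the Nadaraya-Watson window holds a bounded number of observations on average, and that estimator is not consistent. But $H_n\sim c\log n$ still tends to infinity, and we shall see that $\rb_n(x)\to r(x)$ almost surely for each $x$. On the other hand, the probability of a large deviation is now at least a negative power of $n$, and there are about $n$ essentially different points $x$. So large deviations can be seen in a single sample, at exceptional points. The problem is to decide whether they can last forever, and on how large a set.

Two notions are needed to state the answer. A real sequence $(Z_n)$ satisfies a large deviations principle (LDP) with speed $(H_n)$ and lower semicontinuous rate function $I$ when
\[
\liminf_{n\to\infty}\frac{\log\P[Z_n\in O]}{H_n}\ge-\inf_OI,\qquad
\limsup_{n\to\infty}\frac{\log\P[Z_n\in F]}{H_n}\le-\inf_FI
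\]
for all open $O$ and all closed $F$. The Hausdorff dimension $\dim E$ of $E\subset\R$ is the infimum of the $s>0$ such that $E$ can be covered by intervals $D_i$ with $\sum|D_i|^s$ arbitrarily small; in particular $\dim\emptyset=0$.

\medskip

Our first aim is to measure the exceptional sets of $\rb_n$. Let $I_x$ be the rate function of the Nadaraya-Watson estimator at $x$ (see \eqref{defI} below), and let $\Ib_x$ be its convex envelope over the range of $Y$. When $H_n\sim c\log n$, we prove that almost surely, for all intervals $V$ and all continuous functions $\varphi$ with values in the interior of that range,
\begin{equation}\label{spectrum}
\dim\Big\{x\in V:\ \lim_{n\to\infty}\rb_n(x)=\varphi(x)\Big\}=\Big(1-c\inf_{x\in V}\Ib_x(\varphi(x))\Big)_+ .
\end{equation}
The convex envelope is produced by the averaging. The iterate $r_n(x)$ forgets its past much faster than $\rb_n(x)$ does, so it can alternate between two levels while $\rb_n(x)$ converges to a value in between. For Gaussian noise $\Ib_x$ vanishes identically. Thus, however large $c$ is, $\rb_n$ converges to $r$ almost everywhere, and to every other continuous function on a set of dimension one.

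\medskip

Our second aim is to find how much of this is unavoidable. Call an estimator local if it uses $(X_k,Y_k)$ only at the points $x$ of the window of length $h_k$ centered at $X_k$. We show that, for every consistent local estimator, the dimension in \eqref{spectrum} is at least $1-c\inf_VI^\circ_x(\varphi(x))$, where
\begin{equation}\label{defIo}
I^\circ_x(t)=f(x)\Big(1-\inf_{u\in\R}\E\big[e^{u(Y-t)}\,\big|\,X=x\big]\Big).
\end{equation}
The plain mean of the responses whose windows contain $x$ attains this bound. This is an almost sure, geometric counterpart of the bound of R.~R.~Bahadur \cite{Bah60} on the error exponents of consistent estimators. The averaged algorithm attains the bound for binary responses that are not too unbalanced, and misses it for Gaussian responses.

\medskip

Our third aim is to locate the bandwidths at which exceptional points appear. For bounded responses, $\rb_n$ converges to $r$ at all points simultaneously if and only if $H_n/\log n\to\infty$, and the convergence is then uniform. So $nh_n\to\infty$ is enough, whereas the corresponding condition for the Nadaraya-Watson estimator is $nh_n/\log n\to\infty$ (G.~Collomb \cite{Col79}). The uniform results of \cite{Mok09}, which also give rates, require $a<1/3$.

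\medskip

The closest earlier work concerns the random covering problem of A.~Dvoretzky \cite{Dvo56}, solved by L.~A.~Shepp \cite{She72} and, for general laws of the centers, by R.~Anttila and M.~Myllyoja \cite{Ant26}. Our windows are Dvoretzky's intervals. For uniform centers and lengths $c/n$, A.~H.~Fan \cite{Fan02} found the dimension of the set of points covered about $\beta\log n$ times by the first $n$ intervals. J.~Barral and A.~H.~Fan \cite{Bar05} treated all $\beta$ simultaneously and general lengths, and showed that exceptional covering numbers disappear when the lengths decrease slowly enough. Covering numbers are sums of independent variables. The estimator \eqref{aver} is not, and we have to steer a recursion, and to reach an infinite-dimensional family of targets at once. Dimensions of exceptional sets of limsup type for the empirical process were computed by P.~Deheuvels and D.~M.~Mason \cite{Deh95}. For sample path large deviations of stochastic algorithms without averaging, see H.~Hult et al.\ \cite{Hul25}.

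Our lower bounds use the random measures of J.-P.~Kahane \cite{Kah87} and the size-biased law of J.-P.~Kahane and J.~Peyri\`ere \cite{Kah76}, as in \cite{Bar05,Fan02}. The use of moments of order close to $1$ to control a whole family of martingales goes back to J.~D.~Biggins \cite{Big92}.

\section{Assumptions and main results}

Unless otherwise stated, intervals are compact and not reduced to a point. We fix an interval $U$, and an interval $U'$ which contains $U$ in its interior. The response takes its values in a set $\Y$ which is either $[0,1]$ or $\R$, and $\Yo$ is the interior of $\Y$. The pair $(X,Y)$ has law $g(x,y)\,dx\,\pi(dy)$, where $\pi$ is a $\sigma$-finite measure on $\Y$. Thus $f(x)=\int g(x,y)\pi(dy)$ and $r(x)f(x)=\int yg(x,y)\pi(dy)$. The initial value $r_0$ is a constant in $\Y$, and we put $\eps_n=\gamma_n/h_n$.

\begin{itemize}
\item[(A1)] $K$ is nonnegative, has bounded variation and finitely many discontinuities, vanishes outside $[-\frac12,\frac12]$, and $\int_\R K(z)dz=1$.
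\item[(A2)] $i)$ $(h_n)$ is positive and nonincreasing, $h_n\to0$ and $H_n\to\infty$.\\
$ii)$ $(\eps_n)$ is positive and nonincreasing, $\eps_n\to0$, $\eps_1\|K\|_\infty\le1$, and $\eps_n^{-1}-\eps_{n-1}^{-1}=o(h_n)$.
\item[(A3)] $i)$ For $x\in U'$, $f(x)>0$ and $\Y$ is the smallest closed convex set which carries $g(x,y)\pi(dy)$.\\
$ii)$ For each $\rho>0$, the map $x\mapsto e^{\rho|\cdot|}g(x,\cdot)$, with values in $L^1(\pi)$, is bounded on $\R$ and continuous on $U'$.
\end{itemize}

\paragraph{Comment}
By summation, (A2) gives $\eps_nH_n\to\infty$. For $h_n=cn^{-a}$ with $a<1$, this is the usual condition $n\gamma_n\to\infty$. If $c'\|K\|_\infty\le c$, then (A2) holds for $h_n=cn^{-a}$ and $\gamma_n=c'n^{-\alpha}$ with $0<a<\alpha<1$, and also for
\[
h_n=\frac cn,\qquad \gamma_n=\frac{c'}{n(1+\log n)^{b}},\qquad 0<b<1 .
\]

\subsection{Wrong limits of the averaged algorithm \eqref{aver}}

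Let $\nu_x$ be the measure $g(x,y)\,dz\,\pi(dy)$ on $[-\frac12,\frac12]\times\Y$; its mass is $f(x)$. For $t\in\Y$, set
\begin{equation}\label{defI}
\Psi_x(t,u)=\int\big(e^{uK(z)(y-t)}-1\big)\,d\nu_x,\qquad I_x(t)=-\inf_{u\in\R}\Psi_x(t,u).
\end{equation}
This is the rate function of the Nadaraya-Watson estimator at speed $(nh_n)$, see \cite{Lou99,Mok08}. For the uniform kernel $K=\one_{[-1/2,1/2]}$ it reduces to \eqref{defIo}. We denote by $\Ib_x$ the supremum of the affine functions which lie below $I_x$ on $\Y$.

\begin{prop}[Properties of $I_x$ and $\Ib_x$]\label{prop:rate}
Assume (A1) and (A3), and let $x\in U'$.
\begin{enumerate}
\item[(i)] For $t\in\Yo$, the infimum in \eqref{defI} is attained at a single point. This point and $I_x(t)$ are continuous in $(x,t)\in U'\times\Yo$.
\item[(ii)] $I_x$ is continuous on $\Y$, vanishes only at $r(x)$, and is monotone on each side of $r(x)$. Moreover $0\le\Ib_x\le I_x\le I_x^\circ\le f(x)$.
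\item[(iii)] For $t\in\Yo$, $\Ib_x(t)$ is the infimum of $\Gamma(t)$ over the affine functions $\Gamma$ such that $\Gamma(t_1)>I_x(t_1)$ and $\Gamma(t_2)>I_x(t_2)$ for some $t_1<t<t_2$ in $\Yo$.
\item[(iv)] If $\Y=[0,1]$, then $\Ib_x$ is continuous and vanishes only at $r(x)$. If $\Y=\R$, then $\Ib_x\equiv0$.
\end{enumerate}
\end{prop}

We begin with the behaviour at a fixed point, for any bandwidth.

\begin{prop}[Pointwise consistency and LDP]\label{prop:point}
Assume (A1)--(A3), and let $x\in U$. Then $\rb_n(x)\to r(x)$ almost surely, and $(\rb_n(x))$ satisfies an LDP in $\Y$ with speed $(H_n)$ and rate function $\Ib_x$.
\end{prop}

\paragraph{Comment}
This differs from the LDP stated in \cite[Theorem 2.2]{Sla13}. The rate function given there is finite on the whole line, which is impossible for an estimator confined to $[0,1]$. The argument of \cite{Sla13} replaces $\rb_n$ by a linearized statistic; the difference is almost surely small, but it is not exponentially negligible. We use no result of \cite{Sla13}.

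\medskip

The following theorem is our main result.

\begin{theorem}[Dimension of the wrong limits of the averaged algorithm]\label{the:spectrum}
Assume (A1)--(A3) and $H_n/\log n\to c\in\left]0,\infty\right[$. With probability one, the following statements hold.
\begin{enumerate}
\item[(i)] $\rb_n(x)\to r(x)$ for Lebesgue almost every $x\in U$.
\item[(ii)] Formula \eqref{spectrum} holds for every interval $V\subset U$ and every continuous function $\varphi:V\to\Yo$.
\item[(iii)] Every compact subset of $\{(x,t)\in U\times\Y: c\,\Ib_x(t)>1\}$ is disjoint from the graph of $\rb_n$ for all large $n$.
\end{enumerate}
\end{theorem}

\subsection{A lower bound for all local estimators}

Set
\[
\chi_k(x)=\one_{\{|x-X_k|\le h_k/2\}}.
\]
An estimator $(T_n)$ is \emph{local} if $T_n(x)$ is a Borel function of $x$ and of the censored observations $(\chi_k(x),\chi_k(x)X_k,\chi_k(x)Y_k)$, $k\le n$. It is \emph{consistent} if, for every law satisfying (A3) and every $x\in U$, $T_n(x)\to r(x)$ almost surely. One example is $\rb_n$. Another is the local mean
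\[
\tilde r_n(x)=\frac{\sum_{k=1}^n\chi_k(x)Y_k}{\sum_{k=1}^n\chi_k(x)},
\]
set equal to $r_0$ when the denominator vanishes. Its pointwise consistency was studied by W.~Greblicki and M.~Pawlak \cite{Gre87}.

\begin{theorem}[Bahadur bound in Hausdorff dimension]\label{the:bahadur}
Assume (A2)\,$i)$ and (A3), and let $\varphi:U\to\Yo$ be continuous.
\begin{enumerate}
\item[(i)] If $c=\limsup H_n/\log n<\infty$ and $(T_n)$ is local and consistent, then almost surely, for every interval $V\subset U$,
\begin{equation}\label{bahadur}
\dim\Big\{x\in V:\ \lim_{n\to\infty}T_n(x)=\varphi(x)\Big\}\ge\Big(1-c\inf_{x\in V}I^\circ_x(\varphi(x))\Big)_+ .
\end{equation}
\item[(ii)] The local mean is consistent. If $H_n/\log n\to c\in\left]0,\infty\right[$, it almost surely achieves equality in \eqref{bahadur}, and it satisfies Theorem~\ref{the:spectrum}\,(iii) with $I^\circ_x$ in place of $\Ib_x$.
\end{enumerate}
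\end{theorem}

Let us compare the two estimators in two models, with $h_n=c/n$ and the uniform kernel.

\medskip

\paragraph{Gaussian responses}
Let $Y-r(X)$ be standard normal and independent of $X$, and let $f=1$ on $U$. Then $I^\circ_x(r(x)+t)=1-e^{-t^2/2}$. The local mean converges to $r+t$ on a set of dimension $(1-c+ce^{-t^2/2})_+$, and this set is empty if $c>1$ and $|t|$ is large. The averaged algorithm converges to $r+t$ on a set of dimension $1$, whatever $c$ and $t$ are.

\medskip

\paragraph{Binary responses}
If $Y\in\{0,1\}$, then $I^\circ_x=f(x)(1-e^{-D})$, where
\[
D(t)=t\log\frac t{r(x)}+(1-t)\log\frac{1-t}{1-r(x)} .
\]
Put $v=\log\frac t{1-t}$ and $v_0=\log\frac{r(x)}{1-r(x)}$. The second derivative of $I^\circ_x$ has the sign of $D''-D'^2=4\cosh^2(v/2)-(v-v_0)^2$. Hence $\Ib_x=I^\circ_x$ if and only if
\[
|v_0|\le\min_{v\in\R}\big(2\cosh(v/2)-v\big)=2\sqrt2-2\log(1+\sqrt2).
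\]
In particular, $\rb_n$ attains the bound \eqref{bahadur} for every $\varphi$ when $0.26\le r\le0.74$.

Suppose now that $r>1/2$ on $U$, and let
\[
c^*=c\inf_{x\in U}I^\circ_x(1/2)=c\inf_{x\in U}f(x)\big(\sqrt{r(x)}-\sqrt{1-r(x)}\big)^2 .
\]
If $c^*>1$, then $\tilde r_n>1/2$ on all of $U$ for large $n$, so the majority vote classifies every point correctly. If $c^*<1$, every consistent local estimator has a limit below $1/2$ on a set of positive dimension. As the noise disappears, that is, as $r\to1$, this threshold becomes Dvoretzky's covering threshold $c\inf f=1$.

\subsection{Consistency at every point}

\begin{theorem}[Bandwidths without exceptional points]\label{the:uniform}
Assume (A1)--(A3) with $\Y=[0,1]$.
\begin{enumerate}
\item[(i)] If $H_n/\log n\to\infty$, then $\sup_U|\rb_n-r|\to0$ almost surely.
\item[(ii)] Otherwise, almost surely, $\limsup\rb_n(x)>r(x)$ for all $x$ in a residual subset of $U$.
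\item[(iii)] There is a local estimator which, under every law satisfying (A3), almost surely converges to $r$ at all points of $U$, if and only if $\limsup H_n/\log n=\infty$.
\end{enumerate}
\end{theorem}

\section{Proofs}

We work on the canonical space $\Omega=(\R\times\Y)^{\mathbb N}$, with its natural filtration $(\F_k)$. Neighbourhoods and interiors are relative to the interval or rectangle under consideration, and $C$ is a constant which may change from line to line. With $K_k(x)=K((x-X_k)/h_k)$, the algorithm reads
\[
r_k=(1-\eps_kK_k)\,r_{k-1}+\eps_kK_kY_k,\qquad 0\le\eps_kK_k\le1 .
\]
Two elementary facts are used throughout. First, by a change of variables and (A3)\,$ii)$,
\begin{equation}\label{local}
\E\Big[F\Big(\frac{x-X_k}{h_k},Y_k\Big)\chi_k(x)\Big]=h_k\Big(\int F\,d\nu_x+o(1)\Big),
\end{equation}
uniformly in $x\in U$ and in the Borel functions $F$ with $|F(z,y)|\le Ce^{\rho|y|}$, for given $C$ and $\rho$. Secondly, by summation by parts,
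\begin{equation}\label{abel}
\Big|\sum_{m<k\le N}b_k(z_k-z_{k-1})\Big|\le\sup_k|z_k|\Big(|b_{m+1}|+|b_N|+\sum_{m<k<N}|b_{k+1}-b_k|\Big).
\end{equation}

The theorems rest on three propositions. The first one gives the upper bounds. It is stated for deviations above $r$; the other side follows on replacing $Y$ and $r_0$ by $1-Y$ and $1-r_0$.

\begin{prop}[Number of intervals with a large deviation]\label{prop:count}
Assume (A1)--(A3) with $\Y=[0,1]$. Let $x_0\in U$, $t_*\in\left]r(x_0),1\right]$ and $0<\beta<\Ib_{x_0}(t_*)$. There are $\delta>0$ and an interval $V$, which is a neighbourhood of $x_0$ in $U$, with the following properties.
\begin{enumerate}
\item $\P[\rb_n(x_0)\ge t_*-\delta]\le e^{-\beta H_n}$ for large $n$.
\item Let $\eta>0$, cut $V$ into $\lceil n^{1+\eta}\rceil$ equal intervals, and let $N_n$ be the number of those on which $\sup\rb_n\ge t_*-\delta$. Then, for large $n$,
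\[
\E N_n\le2n^{1+\eta}e^{-\beta H_n}+n^{-2}.
\]
\end{enumerate}
\end{prop}

The second proposition turns a change of law near each point $x$ into a statement on a single sample. A \emph{tilt} on an interval $V\subset U$ is a sequence $\ell=(\ell_k)$, where $\ell_k(x)$ is a nonnegative Borel function of $(x,X_k,Y_k)$ and, for some constant $B$ and all $x\in V$,
\begin{equation}\label{T1}
\E\ell_k(x)=1,\qquad\E[\ell_k(x)^2\chi_k(x)]\le Bh_k,\qquad|\ell_k(x)-1|(1-\chi_k(x))\le Bh_k .
\end{equation}
Given a starting time $m$, we set, for $n\ge m$,
\[
L_n(x)=\prod_{m<k\le n}\ell_k(x),\qquad\mu_n^\ell(dx)=\one_V(x)L_n(x)\,dx,
\]
and we let $\P^{x,\ell}$ be the product law on $\Omega$ with density $L_n(x)$ on each $\F_n$. A random set $A\subset V$ is \emph{known at time $n$} if $\{(\omega,x):x\in A(\omega)\}$ belongs to $\F_n\otimes\mathcal B(V)$.

\begin{prop}[Limit measures]\label{prop:transfer}
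Assume (A2)\,$i)$, (A3) and $H_n=O(\log n)$. Let $p\in\left]1,2\right]$ and $\kappa\in\left]0,1\right[$. Let $\mathcal L$ be a family of tilts on $V$ with a common constant $B$, such that
\begin{gather}
\prod_{k\le n}\E[\ell_k(x)^p]\le Bn^{(p-1)\kappa}\qquad\text{for all }n,\ x\in V,\ \ell\in\mathcal L,\label{T2}\\
\#\{(\ell_1,\dots,\ell_{2^j}):\ell\in\mathcal L\}\le Bj\qquad\text{for all }j\ge1 .\label{T3}
\end{gather}
Let $m\ge2$ be a power of $2$. Almost surely, for all $\ell\in\mathcal L$, $\mu^\ell_{2^j}$ converges weakly to a finite measure $\mu^\ell$. Moreover:
\begin{enumerate}
\item On an event whose probability tends to $1$ as $m\to\infty$, no $\mu^\ell$ is zero.
\item Almost surely, every $\mu^\ell$ vanishes on all Borel sets of dimension less than $1-\kappa$. In particular it has no atom.
\item For each $j$, let $(A_j^\ell)_{\ell\in\mathcal L}$ be a family of random sets known at time $2^j$, with at most $Bj$ distinct members. Suppose that $\sup_{x,\ell}\P^{x,\ell}[x\in A^\ell_j]$ tends to $0$ geometrically. Then almost surely $\sum_j\mu^\ell(\operatorname{int}A_j^\ell)<\infty$ for all $\ell$.
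\item Fix $\ell$. If $A$ is a jointly measurable random set and $\P^{x,\ell}[x\in A]=0$ for all $x\in V$, then $\mu^\ell(A)=0$ almost surely.
\end{enumerate}
\end{prop}

Its proof uses the following estimate, which needs no condition on the growth of $H_n$.

\begin{lemma}[Increments of $\mu_n^\ell$]\label{lem:incr}
Let $\ell$ be a tilt on $V$, $p\in\left]1,2\right]$ and $m\le n'<n$. Let $A$ be a random set known at time $n'$ and contained in a nonrandom Borel set $D\subset V$ of measure $|D|$. Then
\[
\E|\mu_n^\ell(A)-\mu^\ell_{n'}(A)|^p\le C|D|\sum_{n'<k\le n}h_k^p\,\sup_{x\in V}\E[L_{k-1}(x)^p],
\]
where $C$ depends only on $B$, $|U|$ and $\|f\|_\infty$.
\end{lemma}

The third proposition provides tilts under which $r_k(x)$ alternates between two levels $t_1<t_2$. We first cut time into blocks which are long for $r_k$ and short for $\rb_k$. Put $\vartheta_n=\sup_{k\ge n}(\eps_kH_k)^{-1/2}$, which tends to $0$, and
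\[
n_0=0,\qquad n_1=1,\qquad n_{i+1}=\min\{n:H_n\ge(1+\vartheta_{n_i})H_{n_i}\}\quad(i\ge1).
\]
Let $\Delta_i=H_{n_{i+1}}-H_{n_i}$. For $i\ge1$ we have $0\le\Delta_i-\vartheta_{n_i}H_{n_i}\le h_1$ and $\eps_{n_{i+1}}^{-1}\le\vartheta_{n_i}^2H_{n_{i+1}}$. Therefore
\begin{equation}\label{blocks}
\Delta_i=o(H_{n_i}),\qquad\eps_{n_{i+1}}^{-1}=o(\Delta_i),\qquad\Delta_i\to\infty .
\end{equation}
Let $v_0,v_1,\ldots$ be step functions from an interval to $[t_1,t_2]$. The associated \emph{schedule} $\tau=(\tau_k)$ is defined as follows. We set $\tau_k(x)=t_1$ on the longest initial part of the block $\left]n_i,n_{i+1}\right]$ over which $\sum h_k\le\Delta_i(t_2-v_i(x))/(t_2-t_1)$, and $\tau_k(x)=t_2$ on the rest of the block. The sum of $h_k\tau_k(x)$ over the block is $v_i(x)\Delta_i+O(1)$. So, by \eqref{blocks}, the mean $\tb_n=H_n^{-1}\sum_{k\le n}h_k\tau_k$ has two properties:
\begin{itemize}
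\item[(S1)] if $v_i(x)$ has a limit, then $\tb_n(x)$ has the same limit;
\item[(S2)] if all the $v_i$ take their values in an interval $J$, then the distance from $\tb_n(x)$ to $J$ tends to $0$, uniformly in $x$ and $(v_i)$.
\end{itemize}
The departure of the algorithm from the schedule is measured by
\[
Z_{m,n}(x)=\max_{m<N\le n}\Big|\sum_{m<k\le N}h_k\big(r_k(x)-\tau_k(x)\big)\Big| .
\]

\begin{prop}[Steering the algorithm]\label{prop:steer}
Assume (A1)--(A3). Let $x_0\in U$, let $t_1<t_2$ be in $\Yo$, and let $\Gamma$ be affine with $\Gamma(t_i)>I_{x_0}(t_i)$ for $i=1,2$. There are an interval $V$, which is a neighbourhood of $x_0$ in $U$, and constants $p\in\left]1,2\right]$, $B$, $R$, $k_0$ such that the following holds. To each schedule $\tau$ on a subinterval of $V$ corresponds a tilt $\ell$ with constant $B$, where $\ell_k(x)$ depends on $\tau$ only through $\tau_k(x)$, and:
\begin{enumerate}
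\item $\E[\ell_k(x)^p]\le\exp\big((p-1)h_k\Gamma(\tau_k(x))\big)$ for all $k$ and $x$.
\item For $M\ge\max(R,|r_0|)$ and $\delta>0$, there is $\theta>0$ such that, for large $n$ and uniformly in $x$, $\tau$ and $k_0\le m<n$,
\[
\P^{x,\ell}\Big[\max_{k\le m}|Y_k|\le M,\ Z_{m,n}(x)>\delta H_n\Big]\le2e^{-\theta H_n}.
\]
\end{enumerate}
\end{prop}

Lemma~\ref{lem:incr} and the three propositions are proved in Sections~\ref{s:incr}--\ref{s:steer}. Proposition~\ref{prop:point} and the theorems follow in Sections~\ref{s:point}--\ref{s:uniform}. Proposition~\ref{prop:rate}, which depends on nothing else, is left to Section~\ref{s:rate}.

\subsection{Proof of Lemma~\ref{lem:incr}}\label{s:incr}
\begin{proof}
For $k>n'$, the variables $d_k=\int_AL_{k-1}(x)(\ell_k(x)-1)\,dx$ are martingale differences. We split the integral according to the value of $\chi_k(x)$. The set where $\chi_k=1$ has length $h_k$, so H\"older's inequality and \eqref{T1} give
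\[
|d_k|^p\le2h_k^{p-1}\int_DL_{k-1}^p|\ell_k-1|^p\chi_k\,dx+2(Bh_k)^p|D|^{p-1}\int_DL_{k-1}^p\,dx .
\]
Now $L_{k-1}(x)$ is independent of $(X_k,Y_k)$, and
\[
\E[|\ell_k(x)-1|^p\chi_k(x)]\le\E[(1+\ell_k(x)^2)\chi_k(x)]\le Ch_k .
\]
Hence $\E|d_k|^p\le C|D|h_k^p\sup_x\E[L_{k-1}(x)^p]$. We conclude with the inequality $\E|\sum d_k|^p\le2\sum\E|d_k|^p$ of B.~von Bahr and C.-G.~Esseen \cite{Bah65}, which holds for martingale differences and $1\le p\le2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}
\begin{proof}
By the definition of $\Ib_{x_0}$, there are $\lambda$ and $b$ such that $\lambda t-b<I_{x_0}(t)$ on $[0,1]$ and $\lambda t_*-b>\beta$. Taking $t=r(x_0)$ shows that $\lambda>0$. We fix $\delta>0$ with $\lambda(t_*-2\delta)-b\ge\beta$.

For each $t\in[0,1]$ there is $u_t$ with $\lambda t+\Psi_{x_0}(t,u_t)<b$, and this inequality persists near $t$ with the same $u_t$. Since $\Psi$ is convex in $u$, a smooth partition of unity gives a function $u\in C^1([0,1])$ with $\lambda t+\Psi_{x_0}(t,u(t))<b$ on $[0,1]$. By continuity, we can choose $V$ and $b'<b$ such that
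\begin{equation}\label{subsol}
\sup_{x\in V,\ t\in[0,1]}\big[\lambda t+\Psi_x(t,u(t))\big]<b' .
\end{equation}

Let $m$ be a large fixed integer. Let $r_k^+(x)$ be equal to $1$ for $k\le m$ and follow the recursion \eqref{algo} afterwards, and let $\rb^+_n$ be its average \eqref{aver}. By induction, $r_k\le r_k^+\le1$. Let $\Phi$ be a primitive of $u$. For $k>m$, Taylor's formula gives
\[
\zeta_k:=\frac{\Phi(r^+_k)-\Phi(r^+_{k-1})}{\eps_k}\le u(r^+_{k-1})K_k\,(Y_k-r^+_{k-1})+C\eps_k\chi_k .
\]
In view of \eqref{local},
\[
\E[e^{\zeta_k}|\F_{k-1}]\le1+h_k\big(\Psi_x(r^+_{k-1},u(r^+_{k-1}))+o(1)\big),
\]
with a nonrandom $o(1)$ which is uniform in $x$ and $m$. If $m$ is large enough, \eqref{subsol} therefore yields, for $x\in V$,
\[
\E\exp\Big(\sum_{m<k\le n}\big(\zeta_k+\lambda h_kr^+_{k-1}\big)\Big)\le e^{b'(H_n-H_m)} .
\]
By \eqref{abel}, $|\sum_{m<k\le n}\zeta_k|\le2\|\Phi\|_\infty/\eps_n=o(H_n)$, and $\sum_{m<k\le n}h_kr^+_{k-1}$ differs from $H_n\rb_n^+$ by at most $H_m+2h_1$. Hence $\E\exp(\lambda H_n\rb_n^+(x))\le e^{bH_n}$ for large $n$. By Markov's inequality,
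\begin{equation}\label{chernoff}
\sup_{x\in V}\P[\rb^+_n(x)\ge t_*-2\delta]\le e^{-\beta H_n}.
\end{equation}
This proves Part 1.

For Part 2, let $D$ be one of the small intervals and let $\omega_k$ be the oscillation of $K_k$ on $D$. For $x,x'\in D$ and $k>m$,
\begin{align*}
r^+_k(x)-r^+_k(x')={}&(1-\eps_kK_k(x))\big(r^+_{k-1}(x)-r^+_{k-1}(x')\big)\\
&+\eps_k\big(K_k(x)-K_k(x')\big)\big(Y_k-r^+_{k-1}(x')\big).
\end{align*}
So the oscillation of $\rb_n^+$ on $D$ is at most $\eps_m\sum_{k\le n}\omega_k$. We have $0\le\omega_k\le\|K\|_\infty$. Bounding $\omega_k$ by the variation of $K_k$ on $D$ and integrating in $X_k$, we also get $\E\omega_k\le\|f\|_\infty\mathrm{TV}(K)|D|\le Cn^{-1-\eta}$, where $\mathrm{TV}(K)$ is the total variation of $K$. With $\theta=\eta\log n/\|K\|_\infty$, convexity gives
\[
\E e^{\theta\omega_k}\le1+n^\eta\,\E\omega_k/\|K\|_\infty\le1+C/n .
\]
Consequently, with $v=(4+\eta)\|K\|_\infty/\eta$,
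\[
\P\Big[\sum_{k\le n}\omega_k>v\Big]\le Cn^{-4-\eta}.
\]
Take $m$ so large that $\eps_mv\le\delta$, and apply \eqref{chernoff} at one point of $D$. This gives $\P[\sup_D\rb_n\ge t_*-\delta]\le e^{-\beta H_n}+Cn^{-4-\eta}$. It remains to sum over $D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}
\begin{proof}
Fix $0<\sigma<(p-1)(1-\kappa)$. Since $\E[\ell_k(x)^p]\ge1$, \eqref{T2} gives $\E[L_n(x)^p]\le Bn^{(p-1)\kappa}$ whatever $m$ is. Moreover $h_k\le H_k/k=O(k^{-1}\log k)$. So the sum in Lemma~\ref{lem:incr} is at most $C(\log n')^p\,(n')^{-(p-1)(1-\kappa)}$.

Let $2^j\ge m$. Let $A=(A^\ell)$ be a family of random subsets of $D$, known at time $2^j$, with at most $Bj$ distinct members. Set
\[
S_j(A)=\sum_{i\ge j}\max_{\ell\in\mathcal L}\big|\mu^\ell_{2^{i+1}}(A^\ell)-\mu^\ell_{2^i}(A^\ell)\big| .
\]
By \eqref{T3}, the $i$th maximum involves $O(i^2)$ variables. We bound its $p$th power by the sum of their $p$th powers, and apply Minkowski's inequality to the series. This gives
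\begin{equation}\label{Sj}
\E[S_j(A)^p]\le C|D|\,2^{-j\sigma},
\end{equation}
with $C$ independent of $m$.

Taking for $A$ the sets $V\cap\left]-\infty,q\right]$, with $q$ rational, we see that almost surely the distribution functions of all the $\mu^\ell_{2^j}$ converge at every rational point. This proves the weak convergence. Since $\mu^\ell_m(V)=|V|$, Part 1 follows from \eqref{Sj} with $A=V$ and $2^j=m$. Weak convergence also gives
\begin{equation}\label{port}
\mu^\ell(\operatorname{int}A^\ell)\le\max_{\ell'\in\mathcal L}\mu^{\ell'}_{2^j}(A^{\ell'})+S_j(A)\qquad\text{for all }\ell .
\end{equation}
In the setting of Part 3, $\E\mu^\ell_{2^j}(A_j^\ell)=\int_V\P^{x,\ell}[x\in A_j^\ell]\,dx$, and the maximum in \eqref{port} involves $O(j^2)$ variables. So the right side of \eqref{port} has a summable expectation, which proves Part 3.

For Part 2, let $\mathcal D_j$ consist of the nonempty sets $V\cap\left](i-1)2^{-j-1},(i+1)2^{-j-1}\right[$, $i\in\mathbb Z$. There are $O(2^j)$ of them, and they are open in $V$. For $D\in\mathcal D_j$, H\"older's inequality gives
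\[
\E\max_\ell\mu^\ell_{2^j}(D)^p\le Cj\,2^{-jp}\,2^{j(p-1)\kappa}\le C2^{-j}2^{-j\sigma}.
\]
By \eqref{Sj} and \eqref{port}, there is thus a variable $\Sigma_j$ with $\E\Sigma_j\le C2^{-j\sigma}$ and $\sum_{D\in\mathcal D_j}\mu^\ell(D)^p\le\Sigma_j$ for all $\ell$. Let $0<s<\sigma/(p-1)$. The union of the $D\in\mathcal D_j$ with $\mu^\ell(D)>2^{-js}$ has $\mu^\ell$-measure at most $2^{js(p-1)}\Sigma_j$, and these bounds are almost surely summable. Hence, almost surely, for all $\ell$ and $\mu^\ell$-almost all $x$,
\[
\mu^\ell([x-\rho,x+\rho])=O(\rho^s)\qquad\text{as }\rho\to0 .
\]
By the mass distribution principle \cite[Proposition 4.9]{Fal03}, every Borel set of positive $\mu^\ell$-measure then has dimension at least $s$. We let $s$ increase to $1-\kappa$ along a sequence.

For Part 4, note that $\mu^\ell_{2^j}(V)$ is bounded in $L^p$. So, for $G\in\F_n$ and $\phi$ continuous,
\[
\E\Big[\one_G\int\phi\,d\mu^\ell\Big]=\lim_{j\to\infty}\E\Big[\one_G\int\phi\,d\mu^\ell_{2^j}\Big]=\int_V\phi(x)\,\P^{x,\ell}[G]\,dx .
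\]
By the monotone class theorem, the finite measures $\P(d\omega)\mu^\ell(dx)$ and $dx\,\P^{x,\ell}(d\omega)$ coincide on $\Omega\times V$. In particular $\E\mu^\ell(A)=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:steer}}\label{s:steer}
\begin{proof}
We start with a general way of building tilts. Let $w\ge0$ be a Borel function of $(k,x,X_k,Y_k)$ with $\E[w^2\chi_k(x)]\le Ch_k$. For $k$ larger than a suitable $k_0$, set
\begin{equation}\label{tilt}
\ell_k(x)=w\,\chi_k(x)+\frac{1-\E[w\chi_k(x)]}{1-\E\chi_k(x)}\,\big(1-\chi_k(x)\big),
\end{equation}
and set $\ell_k=1$ for $k\le k_0$. The fraction equals $1-\E[(w-1)\chi_k(x)]+O(h_k^2)$. So \eqref{T1} holds and, for $k>k_0$ and $1<p\le2$,
\begin{equation}\label{cost}
\E[\ell_k(x)^p]=1+(p-1)\E[G_p(w)\chi_k(x)]+O(h_k^2),
\end{equation}
where $G_p(w)=\frac{w^p-w}{p-1}-w+1$. As $p\downarrow1$, $G_p(w)$ decreases from $G_2(w)=(w-1)^2$ to $G_1(w)=w\log w-w+1$.

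For $i=1,2$, we now choose
\[
w_i(x;z,y)=e^{u_i(x)K(z)(y-t_i)}\one_{\{|y|\le R\}},
\]
where $u_i(x)$ minimizes $u\mapsto\int e^{uK(z)(y-t_i)}\one_{\{|y|\le R\}}\,d\nu_x$. If $R$ is large and $x$ is near $x_0$, then $g(x,y)\pi(dy)$ charges both $\left[-R,t_i\right[$ and $\left]t_i,R\right]$. The function to be minimized is then strictly convex and coercive, so $u_i(x)$ exists and is continuous in $x$. The first order condition gives
\begin{equation}\label{foc}
\int K(z)(y-t_i)w_i\,d\nu_x=0,\qquad\int G_1(w_i)\,d\nu_x=f(x)-\int w_i\,d\nu_x .
\end{equation}
As $R\to\infty$, the functions minimized at $x_0$ increase to $f(x_0)+\Psi_{x_0}(t_i,\cdot)$, and their minimizers stay in a compact set. By Dini's theorem their minima converge, that is, $\int G_1(w_i)\,d\nu_{x_0}\to I_{x_0}(t_i)$. We can therefore choose $R$, then $p$, then $V$, so that
\[
\sup_{x\in V}\int G_p(w_i)\,d\nu_x<\Gamma(t_i),\qquad i=1,2 .
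\]
When $\tau_k(x)=t_i$, we define $\ell_k(x)$ by \eqref{tilt} with $w=w_i(x;(x-X_k)/h_k,Y_k)$. If $k_0$ is large enough, Part 1 follows from \eqref{cost} and \eqref{local} for $k>k_0$. It is obvious for $k\le k_0$, because $\Gamma(t_i)>0$.

For Part 2 we work under $\P^{x,\ell}$, on the event $\{\max_{k\le m}|Y_k|\le M\}\in\F_m$. For $k>m$ we have $|Y_k|\le R$ whenever $\chi_k(x)=1$, so that $|r_k(x)|\le M$ for all $k$. The functions $f_i(x)=\int K(z)w_i\,d\nu_x$ are continuous and positive on $V$. Write $a_k=f_i(x)$ when $\tau_k(x)=t_i$, and $\xi_k=K_k(Y_k-r_{k-1})$. By \eqref{local} and \eqref{foc},
\[
\E^{x,\ell}[\xi_k|\F_{k-1}]=a_kh_k(\tau_k-r_{k-1})+o(h_k),
\]
with a uniform remainder. Setting $d_k=(\xi_k-\E^{x,\ell}[\xi_k|\F_{k-1}])/a_k$, we obtain
\begin{equation}\label{decomp}
h_k(\tau_k-r_{k-1})=\frac{r_k-r_{k-1}}{a_k\eps_k}-d_k+o(h_k).
\end{equation}
The sequence $(a_k)$ changes at most twice in each block. By \eqref{abel} and \eqref{blocks}, for $m<N\le n$,
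\[
\Big|\sum_{m<k\le N}\frac{r_k-r_{k-1}}{a_k\eps_k}\Big|\le C\Big(\eps_n^{-1}+\sum_{i:\,n_i<n}\eps_{n_{i+1}}^{-1}\Big)=o(H_n).
\]
By \eqref{abel} again, replacing $r_{k-1}$ by $r_k$ on the left of \eqref{decomp} changes the sum by at most $2Mh_1$. Hence, for large $n$, the inequality $Z_{m,n}(x)>\delta H_n$ forces $|\sum_{m<k\le N}d_k|>\delta H_n/2$ for some $N\le n$.

The $d_k$ are bounded martingale differences with conditional variances at most $Ch_k$. So $\exp(\sum_{m<k\le N}(\pm\lambda d_k-C\lambda^2h_k))$ is a supermartingale for $0<\lambda\le1$. By the maximal inequality, the probability in Part 2 is at most $2\exp((C\lambda^2-\lambda\delta/2)H_n)$, and we take $\lambda$ small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:point}}\label{s:point}
\begin{proof}
\textbf{Consistency.} Put $e_k=r_k(x)-r(x)$ and $\xi_k=K_k(Y_k-r_{k-1})$, so that $e_k=e_{k-1}+\eps_k\xi_k$. By \eqref{local},
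\begin{gather*}
\E[\xi_k|\F_{k-1}]=-h_kf(x)e_{k-1}+o(h_k)(1+|e_{k-1}|),\\
\E\big[|\xi_k|^j\big|\F_{k-1}\big]\le Ch_k(1+|e_{k-1}|^j),\qquad 1\le j\le4 .
\end{gather*}
By convexity, $e_k^4\le(1-\eps_kK_k)e_{k-1}^4+\eps_kK_k(Y_k-r(x))^4$. Since $\E[K_k(Y_k-r(x))^4]\le C\E K_k$ for large $k$, it follows that $\sup_k\E e_k^4<\infty$. Next,
\[
\frac{e_k^2}{\eps_k}-\frac{e_{k-1}^2}{\eps_{k-1}}=o(h_k)e_{k-1}^2+\zeta_k,\qquad\zeta_k=2e_{k-1}\xi_k+\eps_k\xi_k^2 .
\]
Both $\E\zeta_k^2$ and $\E\xi_k^2$ are $O(h_k)$, and $\sum h_k/H_k^2<\infty$. By the strong law for martingales, $\sum_{k\le n}\zeta_k$ and $\sum_{k\le n}|\xi_k|$ differ from their compensators by $o(H_n)$ almost surely. Therefore
\[
0\le\frac{e_n^2}{\eps_n}\le-\sum_{k\le n}\big(2f(x)+o(1)\big)h_ke_{k-1}^2+o(H_n).
\]
This gives $\sum_{k\le n}h_ke_{k-1}^2=o(H_n)$, hence $\sum_{k\le n}h_k|e_{k-1}|=o(H_n)$ and $\sum_{k\le n}|\xi_k|=O(H_n)$. Finally,
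\[
H_n|\rb_n(x)-r(x)|\le\sum_{k\le n}h_k\big(|e_{k-1}|+\eps_k|\xi_k|\big)=o(H_n).
\]

\textbf{LDP.} The upper bound is trivial if $\Y=\R$. If $\Y=[0,1]$, it follows from Part 1 of Proposition~\ref{prop:count} by compactness.

For the lower bound, since $\Ib_x$ is continuous, it is enough to consider $E_n=\{|\rb_n(x)-t|<2\delta\}$ with $t\in\Yo$. Let $\beta>\Ib_x(t)$. By Proposition~\ref{prop:rate}\,(iii), we can apply Proposition~\ref{prop:steer} at $x_0=x$, with $t_1<t<t_2$ and $\Gamma(t)<\beta$. Take $v_i\equiv t$, $m=k_0$ and $M$ large. By (S1) and Part 2 of that proposition, $\P^{x,\ell}[E_n]\ge1/2$ for large $n$. H\"older's inequality and Part 1 then give
\[
\P[E_n]\ge2^{-p/(p-1)}\big(\E[L_n(x)^p]\big)^{-1/(p-1)}\ge2^{-p/(p-1)}e^{-H_n\Gamma(\tb_n(x))},
\]
and $\Gamma(\tb_n(x))\to\Gamma(t)<\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{the:spectrum}}\label{s:spectrum}
\begin{proof}
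Statement (i) follows from Proposition~\ref{prop:point} and Fubini's theorem.

\medskip

\textbf{Upper bound in (ii), and (iii).} There is nothing to prove if $\Y=\R$, so let $\Y=[0,1]$. Fix a rational $\beta>0$ and a point $(x_0,t_*)$ with $\Ib_{x_0}(t_*)>\beta$, say with $t_*>r(x_0)$. We apply Proposition~\ref{prop:count} and set $s=1+2\eta-c\beta$. Since $N_n$ is an integer,
\[
\P[N_n>n^s]\le\frac{\E N_n}{\max(1,n^s)}\le n^{-\eta+o(1)}+n^{-2}.
\]
So, almost surely, $N_{2^j}\le2^{js}$ for large $j$. The set $\{x\in V:\rb_{2^j}(x)\ge t_*-\delta\}$ is then covered by at most $2^{js}$ intervals of length at most $|V|2^{-j}$, and it is empty if $s<0$. Moreover, for $2^j\le n\le2^{j+1}$,
\[
\sup_U|\rb_n-\rb_{2^j}|\le1-H_{2^j}/H_{2^{j+1}}\longrightarrow0 .
\]
Let $Q=\operatorname{int}V\times\{t\in[0,1]:t>t_*-\delta/2\}$. Letting $\eta\to0$ along a sequence, we find that almost surely:
\begin{itemize}
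\item[(a)] the set of $x$ such that $(x,\rb_n(x))\in Q$ for all large $n$ has dimension at most $(1-c\beta)_+$;
\item[(b)] if $c\beta>1$, the graph of $\rb_n$ misses $Q$ for all large $n$.
\end{itemize}
For each rational $\beta>0$, countably many of the open sets $Q$ cover $\{(x,t):\Ib_x(t)>\beta\}$. Property (a) thus gives the upper bound in \eqref{spectrum}, for all $V$ and $\varphi$ at once. A compact set as in (iii) is covered by finitely many of these $Q$ with $c\beta>1$, so (b) gives (iii).

\medskip

\textbf{Lower bound in (ii).} Fix a rational $\kappa\in\left]0,1\right[$ and a point $(x_0,t)\in U\times\Yo$ with $c\,\Ib_{x_0}(t)<\kappa$. By Proposition~\ref{prop:rate}\,(iii), Proposition~\ref{prop:steer} applies with some $t_1<t<t_2$ and $c\,\Gamma(t)<\kappa$. Call $V_0$ the interval it provides. Let $J\subset[t_1,t_2]$ be an interval which contains $t$ in its interior and on which $c\,\Gamma<\kappa$. We claim that, for each interval $V'\subset V_0$, almost surely
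\begin{equation}\label{claim}
\dim\{x\in V':\rb_n(x)\to\varphi(x)\}\ge1-\kappa\quad\text{for all continuous }\varphi:V'\to J .
\end{equation}

Let us first check that this suffices. For each $\kappa$, the interiors of countably many rectangles $V_0\times J$ cover $\{(x,t)\in U\times\Yo:c\,\Ib_x(t)<\kappa\}$. Almost surely, \eqref{claim} holds for all $\kappa$, all these rectangles, and all $V'$ with rational endpoints. Now take $V$ and $\varphi$ as in (ii), and suppose that $c\,\Ib_x(\varphi(x))<\kappa$ at some $x\in V$. The point $(x,\varphi(x))$ is interior to one of the rectangles. So $\varphi$ maps some rational interval $V'\subset V\cap V_0$ into $J$, and the dimension in \eqref{spectrum} is at least $1-\kappa$.

To prove \eqref{claim}, we reveal the target $\varphi$ so slowly that few tilts are in play at any given time. Choose step functions $\psi_1,\psi_2,\ldots$ from $V'$ to $J$ such that every continuous $\varphi:V'\to J$ is the uniform limit of a subsequence. For each infinite set $\Lambda$ of positive integers with $1\in\Lambda$, set
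\[
v_i=\psi_{l(i)},\qquad l(i)=\max\big\{l\in\Lambda:\ 2^l\le\max(2,H_{n_i})\big\}.
\]
This defines a schedule, and hence a tilt. Let $\mathcal L$ be the family of these tilts, indexed by $\Lambda$. The first $n$ terms of the schedule depend only on $\{l\in\Lambda:2^l\le\max(2,H_n)\}$, so they take at most $\max(2,H_n)=O(\log n)$ values. This is \eqref{T3}. By Part 1 of Proposition~\ref{prop:steer} and (S2),
\[
\prod_{k\le n}\E[\ell_k(x)^p]\le e^{(p-1)H_n\Gamma(\tb_n(x))}\le n^{(p-1)\kappa}
\]
for large $n$, uniformly in $x$ and $\ell$. This gives \eqref{T2}. So Proposition~\ref{prop:transfer} applies, after enlarging $B$, with any large power of two $m\ge k_0$.

Fix $M\ge\max(R,|r_0|)$ and $\delta>0$. For $2^j>m$, let
\[
A_j^\ell=\Big\{x\in V':\ \max_{k\le m}|Y_k|\le M,\ Z_{m,2^j}(x)>\delta H_{2^j}\Big\}.
\]
Since $H_{2^j}\sim cj\log2$, Part 2 of Proposition~\ref{prop:steer} shows that Part 3 of Proposition~\ref{prop:transfer} applies to these sets. The function $Z_{m,2^j}$ has finitely many discontinuities. Thus $A^\ell_j\setminus\operatorname{int}A_j^\ell$ is finite, and it is $\mu^\ell$-null because $\mu^\ell$ has no atom. Hence, almost surely, $\sum_j\mu^\ell(A_j^\ell)<\infty$ for all $\ell$.

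We apply the Borel-Cantelli lemma to $\mu^\ell$, let $M\to\infty$ and $\delta\to0$ along sequences, and use $H_{2^j}/H_{2^{j-1}}\to1$. It follows that almost surely, for all $\ell$,
\[
\rb_n(x)-\tb_n(x)\longrightarrow0\qquad\text{for }\mu^\ell\text{-almost every }x .
\]
Given $\varphi$, choose $\Lambda$ along which $\psi_l\to\varphi$. Then $\tb_n\to\varphi$ by (S1), so the Borel set in \eqref{claim} carries $\mu^\ell$. By Parts 1 and 2 of Proposition~\ref{prop:transfer}, \eqref{claim} holds on an event whose probability tends to $1$ as $m\to\infty$. As \eqref{claim} does not involve $m$, it holds almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{the:bahadur}}
\begin{proof}
(i) Extend $\varphi$ to a continuous function from $U'$ to $\Yo$. For $s\in U'$, let $u(s)$ attain the infimum in \eqref{defIo} at $(x,t)=(s,\varphi(s))$, and put $w(s,y)=e^{u(s)(y-\varphi(s))}$. The function $u$ is continuous, by Proposition~\ref{prop:rate}\,(i) for the uniform kernel. The first order condition gives
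\begin{gather*}
\int(y-\varphi(s))\,w(s,y)g(s,y)\,\pi(dy)=0,\\
\int G_1(w(s,y))g(s,y)\,\pi(dy)=f(s)-\int w(s,y)g(s,y)\,\pi(dy)=I^\circ_s(\varphi(s))\ge0 .
\end{gather*}
Define $\tilde g=wg$ on $U'\times\Y$, and $\tilde g=g$ elsewhere. This has mass at most $1$. We restore the missing mass by adding a multiple of $\one_W(s)g(s_0,y)$, where $s_0\in U$ and $W$ is an interval disjoint from $U'$. The resulting density $\tilde g$ satisfies (A3), is positive wherever $g$ is, and has regression function $\varphi$ on $U$.

Let $x_0\in U$, and let $\beta$ and $\kappa$ satisfy $I^\circ_{x_0}(\varphi(x_0))<\beta$ and $c\beta<\kappa<1$. Define a tilt $\ell$ by \eqref{tilt}, with $w=w(X_k,Y_k)$. By \eqref{cost} and continuity, we can choose $p>1$, $k_0$ and a neighbourhood $V_0$ of $x_0$ such that $\E[\ell_k(x)^p]\le e^{(p-1)\beta h_k}$ for all $k$ and all $x\in V_0$. So Proposition~\ref{prop:transfer} applies to $\mathcal L=\{\ell\}$ on every interval $V'\subset V_0$, with $m\ge k_0$.

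Under $\P^{x,\ell}$, the censored observations at $x$ are independent. For $k>m$, the $k$th one has exactly the law that it has in the model $\tilde g$. For $k\le m$, its law is absolutely continuous with respect to that law. Since $T_n(x)\to\varphi(x)$ almost surely in the model $\tilde g$, the same is true $\P^{x,\ell}$-almost surely. By Part 4 of Proposition~\ref{prop:transfer}, the set $\{x\in V':T_n(x)\to\varphi(x)\}$ almost surely carries $\mu^\ell$. Using Parts 1 and 2 and letting $m\to\infty$, we see that its dimension is almost surely at least $1-\kappa$. As in Section~\ref{s:spectrum}, countably many choices of $\kappa$, $V_0$ and $V'$ give \eqref{bahadur} for all $V$.

\medskip

(ii) By \eqref{local}, the convergence of $\sum h_k/H_k^2$ and Kolmogorov's strong law, we have almost surely
\[
\frac1{H_n}\sum_{k\le n}\chi_k(x)\to f(x),\qquad\frac1{H_n}\sum_{k\le n}\chi_k(x)Y_k\to f(x)r(x).
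\]
So $\tilde r_n$ is consistent.

Let $0<\beta<I^\circ_{x_0}(t_*)$, say with $t_*>r(x_0)$. There is $u$ such that $\int(e^{u(y-t_*)}-1)g(x_0,y)\pi(dy)<-\beta$, and the inequality $e^v-1\ge v$ shows that $u>0$. By continuity and \eqref{local}, there are $t'<t_*$ and an interval $V$, which is a neighbourhood of $x_0$, such that
\[
\E e^{u\chi_k(x)(Y_k-t')}\le1-\beta h_k\qquad\text{for }x\in V\text{ and large }k .
\]
Cut $V$ into $2^j$ equal intervals. For one of them, $D$, let $\zeta_k=\sup_{x\in D}\chi_k(x)(Y_k-t')$. The function $\chi_k$ is constant on $D$ unless $X_k$ falls in a set of measure at most $2|D|$. So $\E e^{u\zeta_k}$ is bounded, and is at most $1-\beta h_k+C2^{-j}$ for large $k$. Hence
\[
\prod_{k\le n}\E e^{u\zeta_k}\le Ce^{-\beta H_n}\qquad\text{for }n\le2^j .
\]
If $\tilde r_n(x)\ge t'$ for some $x\in D$, then $\sum_{k\le n}\zeta_k\ge0$. By the maximal inequality for the martingale $\prod_{k\le n}e^{u\zeta_k}/\E e^{u\zeta_k}$, the probability that this happens for some $n\in\left]2^{j-1},2^j\right]$ is at most $C\exp(-\beta H_{2^{j-1}})$. The expected number of such intervals $D$ is therefore at most $2^{j(1-c\beta+o(1))}$.

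Markov's inequality and the Borel-Cantelli lemma now give properties (a) and (b) of Section~\ref{s:spectrum} for $\tilde r_n$, with $Q=\operatorname{int}V\times\{t\in\Y:t>t'\}$. We conclude by the same countable covering.
\end{proof}

\subsection{Proof of Theorem~\ref{the:uniform}}\label{s:uniform}
\begin{proof}
(i) Take $\eta=1$ in Proposition~\ref{prop:count}. Since $H_n/\log n\to\infty$, we have $\sum_n\E N_n<\infty$, so almost surely $N_n=0$ for large $n$. By Proposition~\ref{prop:rate}\,(iv), each point $(x_0,t_*)$ with $t_*\ne r(x_0)$ thus has a neighbourhood which the graph of $\rb_n$ almost surely misses for large $n$. For each $\rho>0$, finitely many of these neighbourhoods cover the compact set $\{(x,t)\in U\times[0,1]:|t-r(x)|\ge\rho\}$.

\medskip

(ii) There are $c<\infty$ and infinitely many $m$ with $H_m\le c\log m$. We let $m\to\infty$ through these values. Let $n=n(m)$ be the first index with $H_n\ge2H_m$.

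Fix $x_0\in U$. By Proposition~\ref{prop:rate}\,(ii), we can apply Proposition~\ref{prop:steer} with $r(x_0)<t_1<t_2<1$ and $c\,\Gamma(t_1)<1$. We shrink $V$ so that $t_1-r\ge4\delta$ on $V$ for some $\delta>0$. We use the constant schedule $\tau_k\equiv t_1$ on an interval $V'\subset V$, and the starting time $m$. Since $h_m\le cm^{-1}\log m$ and $H_n-H_m\le H_m+h_1$, Lemma~\ref{lem:incr} gives
\[
\E\big|\mu_n^\ell(V')-|V'|\big|^p\le Ch_m^{p-1}H_m\,m^{(p-1)c\,\Gamma(t_1)}\longrightarrow0 .
\]
Under $\P^{x,\ell}$, the first $m$ observations keep their law. By Proposition~\ref{prop:point} and Part 2 of Proposition~\ref{prop:steer}, $\rb_n(x)\to(r(x)+t_1)/2$ in $\P^{x,\ell}$-probability. Let $E_n=\{x\in V:\rb_n(x)>r(x)+\delta\}$. By dominated convergence,
\[
\E\mu_n^\ell(V'\setminus E_n)=\int_{V'}\P^{x,\ell}[x\notin E_n]\,dx\longrightarrow0 .
\]
So, with probability tending to $1$, $E_n\cap V'$ has positive Lebesgue measure. Since $\rb_n$ has finitely many discontinuities, $\operatorname{int}E_n$ then meets $V'$.

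Almost surely, this happens for infinitely many $n$, for every rational interval $V'\subset V$. The open sets $\bigcup_{n\ge N}\operatorname{int}E_n$ are then dense in $V$, and $\limsup\rb_n\ge r+\delta$ on their intersection. Finitely many intervals $V$ cover $U$, which proves (ii).

\medskip

(iii) Suppose that $H_{m_j}/\log m_j\to\infty$ along an increasing sequence $(m_j)$. The proof of (i) applies along this sequence. So the local estimator defined by $T_n=\rb_{m_j}$ for $m_j\le n<m_{j+1}$ converges uniformly to $r$, almost surely.

Conversely, let $\limsup H_n/\log n<\infty$. An estimator as in (iii) would be consistent. By Theorem~\ref{the:bahadur}\,(i) and Proposition~\ref{prop:rate}, for small $\delta>0$ it would converge to $r+\delta$ on a set of positive dimension, which is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{s:rate}
\begin{proof}
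(i) By (A3)\,$ii)$, $\Psi_x(t,u)$ is continuous in $(x,t,u)$. For $t\in\Yo$, the function $K(z)(y-t)$ takes each sign on a set of positive $\nu_x$-measure. So $\Psi_x(t,\cdot)$ is strictly convex and coercive. Its minimizer is therefore unique and, like the minimum, continuous in $(x,t)$.

(ii) We have $\Psi_x(t,0)=0$ and $\partial_u\Psi_x(t,0)=f(x)(r(x)-t)$. Hence $I_x\ge0$, with equality exactly at $r(x)$. For $t\ge r(x)$, the infimum in \eqref{defI} can be restricted to $u\ge0$, where $\Psi_x$ is nonincreasing in $t$. So $I_x$ is nondecreasing to the right of $r(x)$, and in the same way nonincreasing to the left. As a supremum of continuous functions, $I_x$ is lower semicontinuous. Together with monotonicity, this gives continuity at the endpoints of $\Y$. Finally, for each $z$,
\[
\int\big(e^{uK(z)(y-t)}-1\big)g(x,y)\,\pi(dy)\ge-I^\circ_x(t)\ge-f(x),
\]
and integrating in $z$ gives $I_x\le I_x^\circ\le f(x)$. The bounds $0\le\Ib_x\le I_x$ are clear.

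(iii) The largest convex minorant of $I_x$ is the lower envelope of its chords. It has a supporting line at each point of $\Yo$, so it coincides there with $\Ib_x$. Since $I_x$ is continuous, it is enough to use chords whose endpoints $t_1<t<t_2$ lie in $\Yo$.

(iv) Let $\Y=[0,1]$. Then $\Ib_x$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. If $r(x)<t'<t$, the affine function $s\mapsto I_x(t')(s-t')$ lies below $I_x$ on $[0,1]$ by (ii), so that $\Ib_x(t)>0$. The case $t<r(x)$ is symmetric. If $\Y=\R$, an affine minorant of the bounded function $I_x$ is a constant, which is at most $I_x(r(x))=0$.
\end{proof}

\end{document}
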